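\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Tight Approximation Exponents for\\ Multi-Agent Path Finding with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well Multi-Agent Path Finding with Deadlines (MAPF-DL) can be approximated. Given $M$ agents on an undirected graph with $n$ vertices, one has to bring as many as possible to their goals by a common deadline $T$, while the others are removed at the outset. Exact optimization is known to be NP-hard. We first show that, for every $\varepsilon>0$, it is NP-hard to achieve any of the ratios $n^{1/2-\varepsilon}$, $T^{1-\varepsilon}$, and $M^{1-\varepsilon}$, even for maximum degree three. We then present a deterministic algorithm with ratio $O(\min\{\sqrt n\log^2 n,\,T,\,M\})$ for all graphs and deadlines, whose running time is polynomial in $n$, $M$, and $T$. All three exponents are thus optimal unless P${}={}$NP.
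\end{abstract}

\section{Introduction}

When a fleet of robots has to clear an area or deliver its loads by a fixed time, it may be impossible for every robot to arrive. A planner then has to decide both which robots to serve and how to move them. Ma et al.~\cite{Ma18} modeled this task as Multi-Agent Path Finding with Deadlines (MAPF-DL). They proved that maximizing the number of successful agents is NP-hard and developed several exact solvers.

Later work on Multi-Agent Path Finding (MAPF) shows that deciding whether all agents can meet a deadline is NP-hard already on planar graphs with deadline two \cite{Fio24} and on subdivided stars \cite{Geft26}. Tan and Grastien \cite{TG25} gave inapproximability results for several MAPF objectives, including the number of agents that reach their goals.\footnote{We rely on the abstract of \cite{TG25} for this description and do not compare individual ratios. By Theorem~\ref{thm:alg}, no hardness result for MAPF-DL can have larger exponents than Theorem~\ref{thm:hard} unless P${}={}$NP.} For some related static problems, the optimal exponent is known to be $1/2$, namely for disjoint paths in acyclic digraphs \cite{CKS06,CLN14} and for disjoint shortest paths \cite{BFG25}. The algorithms for those problems do not settle MAPF-DL. Its time-expanded network has at least $nT$ vertices, so a square-root guarantee there is no better than the trivial ratio $n$ once $T\ge n$. We know of no earlier polynomial-time algorithm with ratio $o(n)$ for all deadlines.

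We determine the optimal exponents for MAPF-DL. We first strengthen the theorem of Ma et al.\ to hardness within $n^{1/2-\varepsilon}$, $T^{1-\varepsilon}$, and $M^{1-\varepsilon}$. The construction is a layered version of one by Chalermsook, Laekhanukit, and Nanongkai \cite{CLN14}, which we analyze with a short rank argument. We then present our main technical contribution, a matching $O(\sqrt n\log^2 n)$-approximation algorithm. It moves agents in batches and uses their spare time to reorder them at junctions. Where the graph is wide, reordering is fast, and it suffices to serve agents that can all reach one common vertex. Where the graph is narrow, reordering is slow, but many places can be served independently.

\section{Multi-Agent Path Finding with Deadlines}

This section recalls the problem, proves the lower bounds, and gives a simple algorithm for short deadlines.

\subsubsection*{Problem Definition}

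We use the model of \cite{Ma18}. An instance consists of a simple undirected graph $G$ with $n\ge2$ vertices, an integer deadline $T\ge1$, and $M$ agents. Agent $a_i$ has two \emph{terminals}, its start $s_i$ and its goal $g_i$, at distance $d(s_i,g_i)\le T$. A \emph{solution} selects a set of \emph{successful} agents and moves each from its start at time $0$ to its goal at time $T$. In one step, an agent waits or crosses an edge. No two successful agents may share a vertex at the same time or cross an edge in opposite directions in the same step. An agent may enter a vertex that another one is leaving. Unsuccessful agents are absent from time $0$ on.

An algorithm has \emph{ratio} $\rho$ iff it always makes at least a $1/\rho$ fraction of the optimal number of agents successful. Since a solution lists $T+1$ positions per successful agent, \emph{polynomial time} means polynomial in $n$, $M$, and $T$. We often use that a collision-free motion remains collision-free when it is run backward.

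\subsubsection*{Intractability}

\begin{thm}\label{thm:hard}
For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to approximate MAPF-DL within any one of the ratios $n^{1/2-\varepsilon}$, $T^{1-\varepsilon}$, and $M^{1-\varepsilon}$. This holds even if $G$ is bipartite with maximum degree three and $d(s_i,g_i)=T$ for all agents.
\end{thm}

We use Zuckerman's theorem \cite{Zuc07}: For every $\eta>0$, it is NP-hard to approximate a maximum independent set of an $m$-vertex graph within $m^{1-\eta}$. Following \cite{CLN14}, where the underlying grid is credited to Chuzhoy, we encode a lexicographic power of the input graph by crossing tracks.

Let $\Gamma$ be a graph on $\{0,\dots,m-1\}$, let $k=\lceil4/\varepsilon\rceil$, and let $N=m^k$. Write the \emph{indices} $0,\dots,N-1$ with $k$ digits in base $m$. Two indices \emph{conflict} iff their first differing digits are adjacent in $\Gamma$. \emph{Track} $i$ is a path with one vertex at each of the points
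\[
(-1-i,i),\ (-i,i),\ \dots,\ (i,i),\ (i,i+1),\ \dots,\ (i,2N-1-i).
\]
Agent $a_i$ has to travel from its first to its last vertex. Tracks $i<j$ have only the point $(i,j)$ in common. We identify their two vertices there iff $i$ and $j$ conflict.

The graph has $2N+1$ layers, given by the coordinate sum. Finally, we split each vertex into two adjacent vertices, one for the edges from the previous layer and one for the edges to the next layer, and set $T=4N+1$. The instance has the stated form, with $M=N$ and $n\le6N^2$. A successful agent has to advance in every step. Solutions thus correspond to vertex-disjoint paths in the unsplit graph along which neither coordinate decreases.

\begin{lem}\label{lem:sound}
From a solution with $p$ successful agents, one can compute in polynomial time an independent set of $\Gamma$ whose size $z$ satisfies $p\le(k+1)m^2z^k$.
\end{lem}

\begin{proof}
Every point $(x,y)$ on the path of $a_i$ satisfies $x\le i\le y$. Two agents \emph{meet} at a point iff both paths contain it. They then use different vertices there. Hence $x$ and $y$ do not conflict, one agent passes straight through vertically, and the other one horizontally. For $i<j$, agent $a_i$ starts below $a_j$ and ends above it, and their order changes exactly at their meetings. Therefore,
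\begin{equation}\label{eq:cross}
\#\{\text{meetings with $a_i$ vertical}\}-\#\{\text{meetings with $a_j$ vertical}\}=1 .
\end{equation}

A \emph{block} is the interval of all indices with a given prefix. Its \emph{children} extend the prefix by one digit. An agent \emph{enters} block $B$ iff its path has a point in $B\times B$. Every successful agent enters the block of all indices. If $a_i$ enters $B$, then $i\in B$, and every point of its path outside $B\times B$ has either $y\in B$ and $x<\min B$, or $x\in B$ and $y>\max B$.

(1) \emph{Two agents that enter $B$ meet only in $B\times B$.} Suppose that they meet at $(x,y)$ with $x<\min B$. Index $x$ conflicts with all or none of $B$, hence with none. The vertical agent has then followed track $x$ from $(x,\min B-1)$, which is below its start. Similarly, if $y>\max B$, then the horizontal agent has to continue to $(\max B+1,y)$, which is to the right of its goal.

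(2) \emph{At most $m^2$ agents enter $B$ but none of its children.} This is clear if $|B|=1$. Otherwise, we use a rank argument in the style of Graham and Pollak \cite{GP71}. Let there be $c$ such agents. By (1), they meet only in rectangles $R=B'\times B''$, where $B'$ precedes $B''$ and the two are non-conflicting children of $B$. No vertices are identified in $R$, so a path that visits $R$ crosses it once and in a straight line. Each vertical path meets each horizontal path exactly once there. Let $v_R,h_R\in\{0,1\}^c$ indicate the vertical and horizontal agents. By Equation~\eqref{eq:cross}, the skew-symmetric matrix $\sum_R(v_Rh_R^\top-h_Rv_R^\top)$ has only ones above its diagonal. The differences of its consecutive rows are the independent vectors $e_j+e_{j+1}$, so its rank is at least $c-1$. Its rank is also at most $2\binom m2$. Thus $c\le m^2$.

(3) \emph{The entered children of a block form an independent set of $\Gamma$.} Let $a_i$ and $a_j$ with $i<j$ enter different children $B'$ and $B''$. They meet at some point $(x,y)$ with $x\le i$ and $y\ge j$. This point has a coordinate in $B'$ and a coordinate in $B''$, so $x\in B'$ and $y\in B''$. Since $x$ and $y$ do not conflict, the last digits of the two prefixes are not adjacent.

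Return the largest set from (3), or a single vertex if all are empty. The entered blocks form a tree of depth at most $k$ in which each node has at most $z$ children. There are at most $(k+1)z^k$ of them, and (2) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\Gamma$ have a maximum independent set of size $z^*$. The $(z^*)^k$ indices with all digits in this set have disjoint tracks. Each of the three ratios is at most $5N^{1-\varepsilon}$. An algorithm with such a ratio and Lemma~\ref{lem:sound} give $(z^*)^k\le5N^{1-\varepsilon}(k+1)m^2z^k$. Hence $z^*/z\le10m^{1-\varepsilon/2}$, and Zuckerman's theorem applies.
\end{proof}

\subsubsection*{Greedy MAPF-DL Algorithm}

The standard greedy algorithm keeps adding agents as long as some unused agent has a path that avoids all collisions with the chosen paths. Such a path can be found by a search over vertex-time pairs.

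\begin{lem}\label{lem:greedy}
The greedy algorithm has ratio $\min\{M,2T+1\}$.
\end{lem}

\begin{proof}
It chooses at least one path. A chosen path collides with at most $2T+1$ paths of an optimal solution, one per time and one per step. Here, two paths of the same agent count as colliding at time $0$. At termination, every optimal path collides with a chosen path.
\end{proof}

\section{Sorting-Based MAPF-DL Algorithms}

We now develop the algorithm for long deadlines. \emph{Hub Routing} sends batches of agents through a subgraph in which they can be reordered. \emph{Thin-Region Routing} runs many such hubs in parallel, and \emph{Convoy Routing} chooses between the two. \emph{Corridor Routing} serves agents whose terminals lie in one corridor. All procedures are deterministic and run in polynomial time, and all hidden constants are absolute.

Throughout, $G$ is connected, $q=\lceil\sqrt n\rceil$, and $\Lambda=\lceil\log_2n\rceil$. We write $d_J$ for the distance in a subgraph $J$. A \emph{junction} is a vertex of degree at least three in $G$. A \emph{corridor} is a component of $G$ without its junctions. An agent is \emph{local} iff one corridor contains both of its terminals. A set of agents is \emph{proper} iff its starts are distinct and its goals are distinct. The successful agents of a solution form a proper set, and a proper set has at most $n$ agents.

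The \emph{slack} of a simple path of length at most $T$ is $T$ minus its length. The \emph{scale} of a slack $\sigma$ is the power of two $w$ with $w\le\sigma+1<2w$. At most $\Lambda+1$ scales occur. Given a scale $w$, we always set $\theta=\lfloor w/100\rfloor$, so that $16\theta\le w-1\le\sigma$.

\subsection{Sorters}

For integers $r\ge1$ and $t\ge r-1$, an \emph{$(r,t)$-sorter} is a tree in $G$ with at least $r$ vertices, inside which up to $r$ agents can be taken from any placement to any other one in $t$ steps. Its diameter is at most $t$. A single vertex is a $(1,t)$-sorter for all $t\ge0$, which we call \emph{trivial}.

For an integer $\lambda\ge1$, a vertex is \emph{$\lambda$-rich} in a graph iff more than $48\lambda$ vertices are within distance $20\lambda$ of it. In particular, this holds for the center of a \emph{tripod}, that is, of three paths of length $16\lambda$ that share one end and are otherwise disjoint. We build fast sorters at rich vertices and slow sorters at junctions. The ingredients are familiar: unlabeled routing \cite{YL12}, exchanges at a junction \cite{KMS84}, and sorting with stacks or subtrees \cite{Han18,NS25}.

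\subsubsection*{Theoretical Analysis}

We prove the precise time bounds that we need.

\begin{lem}\label{lem:gather}
(a) Let $r$ agents occupy distinct vertices of a tree with root $u$. They can be moved onto a connected set that contains $u$ so that each agent waits at most $r-1$ steps, moves toward $u$ without pausing, and then stops.

(b) Let $S$ and $S'$ be connected sets of $r$ vertices with a common vertex $u$. Agents that occupy $S$ can be moved onto $S'$, in some order, within $r-1$ steps and inside $S\cup S'$.
\end{lem}

\begin{proof}
(a) Number the agents by non-decreasing depths $d_1,\dots,d_r$. Agent $j$ waits $j-1$ steps and moves to the highest vertex on its path to $u$ that is not the destination of an earlier agent. The destinations form a set closed under taking ancestors. For $i<j$, agent $i$ never visits the origin of agent $j$, and agent $j$ never visits the destination of agent $i$. A vertex that they share at time $t$ would thus have depth at most $d_i+i-1-t$ and at least $d_j+j-1-t$, which is impossible. There are no edge collisions since all moves go upward.

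(b) Order $S'$ as $y_1=u,y_2,\dots,y_r$ so that all prefixes are connected. Suppose that the occupied set is connected and contains $y_1,\dots,y_{j-1}$ but not $y_j$. Extend a spanning tree of $\{y_1,\dots,y_j\}$ to the remaining occupied vertices. This tree has a leaf outside the prefix. In one step, advance all agents on the path from that leaf to $y_j$. The occupied set stays connected and now contains $y_1,\dots,y_j$.
\end{proof}

\begin{lem}\label{lem:sorter}
(a) A vertex that is $\lambda$-rich in a subgraph $J$ lies in a $(\lambda,800\lambda\Lambda)$-sorter in $J$.

(b) Let $u$ be a junction. Let $X'$ and $Y'$ be disjoint sets of $2r$ other vertices each, with $X'\cup\{u\}$ and $Y'\cup\{u\}$ connected. Then there is an $(r,100r^2)$-sorter that consists of $u$, $X'$, $Y'$, and at most one additional leaf attached to $u$.
\end{lem}

\begin{proof}
Consider a tree with $m$ vertices and root $z$, and call the components that remain after deleting $z$ its branches. Suppose that $X,Y_0,Y_1$ are disjoint sets of non-root vertices with $|X|=|Y_0|=r$ and $|Y_1|\in\{1,r\}$. Suppose also that no branch meets both $X$ and $Y_0\cup Y_1$ and that no vertex of $Y_0$ is an ancestor or descendant of a vertex of $Y_1$. We first show that this tree is a sorter.

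We may assume that there are exactly $r$ agents by adding dummies. By Lemma~\ref{lem:gather}(a), (b), and (a) backward, any placement can be moved onto $X$ in $5m$ steps. It remains to permute the agents on $X$. Order $X$ as $x_1,\dots,x_r$ by non-decreasing depth and each $Y_c$ by non-increasing depth. For a binary word $c_1\dots c_r$ with at most $|Y_1|$ ones, a \emph{pass} sends the agent on $x_j$ to the next unused vertex of $Y_{c_j}$. This agent visits $z$ at time $m+j$ and waits only at its origin and destination.

A pass takes at most $3m$ steps and has no collisions. To see this, count depths as negative in the branches that meet $X$, so that every move increases the depth. For $i<j$, agent $i$ avoids the origin of agent $j$, and agent $j$ avoids the destination of agent $i$. A vertex that they share at time $t$ would have depth at least $t-m-i$ and at most $t-m-j$.

A pass, followed by the backward pass for the sorted word, stably sorts the agents on $X$ by their bits. If $|Y_1|=r$, then radix sort realizes any permutation in $\lceil\log_2r\rceil$ such rounds. If $|Y_1|=1$, then a round moves any chosen agent to the end, and $r$ rounds suffice. The total times are at most $16m\Lambda$ and $16mr$, respectively.

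(a) Take the breadth-first tree on the first $m=48\lambda+1$ vertices reached from the rich vertex. Its diameter is at most $40\lambda$. Root it at a centroid $z$, so that each branch has at most $24\lambda$ vertices. Divide the branches into two groups with at least $\lambda$ vertices each. Their sizes add up to $48\lambda$ and their heights to at most $40\lambda$. In one group, the size thus exceeds the height by at least $4\lambda$. Choose $X$ in the other group.

In the tree formed by $z$ and the first group, let $y$ be a deepest vertex whose subtree has at least $\lambda$ vertices. At least $4\lambda$ vertices are off the path from $z$ to $y$. If $\lambda$ of them are outside the subtree of $y$, use them as $Y_0$ and choose $Y_1$ in that subtree. Otherwise, the subtrees of the children of $y$ have more than $3\lambda$ vertices in total and fewer than $\lambda$ each. Divide them into two groups with at least $\lambda$ vertices each, and choose $Y_0$ and $Y_1$ there.

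(b) Join breadth-first trees of $X'\cup\{u\}$ and $Y'\cup\{u\}$ at their root $z=u$. If $u$ has a neighbor outside $X'\cup Y'$, attach it and use it as $Y_1$, with $X\subseteq X'$ and $Y_0\subseteq Y'$. Otherwise, one of the sets, say $Y'$, contains two neighbors of $u$ and hence two branches. Choose $Y_1$ in its smallest branch and $Y_0$ in its other branches. In both cases, $m\le6r$.
\end{proof}

\subsection{Hub Routing}

Hub Routing is given a scale $w$, a subgraph $J$, and a rooted tree $F\subseteq J$ whose root paths are shortest paths in $J$. It is also given a vertex $u$ of $F$, not necessarily the root, and an $(r,\theta)$-sorter $Z\subseteq J$ that contains $u$. Its agents form a proper set $A$ with terminals in $F$. With $\alpha_i=d_F(s_i,u)$ and $\beta_i=d_F(u,g_i)$, they have to satisfy
\begin{equation}\label{eq:hub}
\alpha_i+\beta_i\le T-6\theta\qquad\text{and}\qquad d_F(s_i,g_i)\ge T-2w .
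\end{equation}
Agents with equal values of $\lfloor\alpha_i/(\theta+1)\rfloor$ form a \emph{batch}. Hub Routing trims every batch to at most $r$ agents and discards further agents so that different batches cannot meet. Each batch then gathers at $u$, is reordered in $Z$, and disperses to its goals. Gathering and dispersing a single group at a vertex of high degree was used in \cite{Fio24}.

\subsubsection*{Theoretical Analysis}

\begin{lem}\label{lem:hub}
Suppose that every $w$ consecutive integers contain $\alpha_i$ for at most $b$ agents. Then Hub Routing routes $\Omega(|A|\min\{1,r/b\})$ agents inside $F\cup Z$.
\end{lem}

\begin{proof}
Trimming keeps at least a $\min\{1,r/b\}$ fraction of the agents. The \emph{route} of $a_i$ is the walk in $F$ from $s_i$ to $u$ and on to $g_i$. Its \emph{positions} are numbered $0,\dots,\alpha_i+\beta_i$, so $u$ has position $\alpha_i$.

\emph{One batch.} Consider any nonempty subset of a trimmed batch. Let $t_1=\max\alpha_i+r-1$ and $t_2=T-\max\beta_i-r+1$. Since $r-1\le\theta$, Condition~\eqref{eq:hub} gives $t_2-t_1\ge3\theta$ and, for each of its agents,
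\[
\alpha_i\le t_1\le\alpha_i+2\theta,\qquad t_2\le\alpha_i+2w .
\]
During $[0,t_1]$, apply Lemma~\ref{lem:gather}(a) to the starts in $F$, re-rooted at $u$. During $[t_2,T]$, apply it backward to the goals. In the \emph{middle phase} between these times, move into $Z$ by Lemma~\ref{lem:gather}(b), apply the required permutation, and move out of $Z$ in the same way. This takes at most $3\theta$ steps.

If $a_i$ is in its middle phase at time $t$, then $|t-\alpha_i|\le2w$, and $a_i$ is in $Z$ or within $F$-distance $\theta$ of $u$. At any other time $t$, it is on its route at a position $p$ with
\begin{equation}\label{eq:pos}
|p-t|\le2w .
\end{equation}
Indeed, for $t\le t_1$, its $F$-distance from $u$ is between $\alpha_i-t$ and $\max\{\alpha_i-t,0\}+\theta$, which gives $t-3\theta\le p\le t$. For $t\ge t_2$, this distance is between $\beta_i-T+t$ and $\max\{\beta_i-T+t,0\}+\theta$, which gives $t-2w\le p\le t+\theta$.

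\emph{Selection.} Let $I_i$ be the set of positions at which the route of $a_i$ is in $Z$. It contains $\alpha_i$. The route consists of at most four shortest paths of $J$, and $Z$ has diameter at most $\theta$. Thus four intervals of length $\theta$ cover $I_i$. Another batch \emph{threatens} $a_i$ iff it contains an agent $a_j$ with $\alpha_j$ within $10w$ of $I_i$. Since $\theta+1\ge w/100$, only $O(1)$ batches threaten $a_i$.

By independent fair coins, declare each batch active or inactive, and declare each vertex at $F$-distance $w+1$ from $u$ an entry or an exit. Keep $a_i$ iff its batch is active, all batches that threaten it are inactive, and its route passes no exit before $u$ and no entry after $u$. These demands are consistent, because by Condition~\eqref{eq:hub} the two halves of the route share at most $w$ edges. They prescribe $O(1)$ coins, so $a_i$ is kept with constant probability. The method of conditional expectations keeps a constant fraction of the agents deterministically.

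\emph{Different batches.} If kept agents $a_i$ and $a_j$ of different batches collide, then they occupy the same vertex $x$ at times that differ by at most one. By the selection, $|\alpha_i-\alpha_j|>10w$.

Suppose that one of them, say $a_j$, is in its middle phase. Then both times are within $3w$ of $\alpha_j$, so $a_i$ is not in its middle phase. By Inequality~\eqref{eq:pos}, its position $p$ is within $5w$ of $\alpha_j$. Hence $p\notin I_i$ and $|p-\alpha_i|>5w$. Thus $x$ is neither in $Z$ nor within $F$-distance $\theta$ of $u$, a contradiction.

Otherwise, their positions are $\alpha_i\pm h$ and $\alpha_j\pm h$ for $h=d_F(u,x)$ and differ by at most $5w$. The signs must therefore differ, and $2h>5w$. The vertex at distance $w+1$ from $u$ on the way to $x$ is then both an entry and an exit, again a contradiction.
\end{proof}

\subsection{Thin-Region Routing}

A region without rich vertices offers no fast sorter through Lemma~\ref{lem:sorter}(a), but it is essentially one-dimensional. Thin-Region Routing places well-separated hubs along it, finds a slow sorter for each of them, and runs Hub Routing at all of them at once.

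\subsubsection*{Theoretical Analysis}

\begin{lem}\label{lem:thin}
Let $\lambda\ge1$ and let $A$ be a proper set of non-local agents. Suppose that the terminals of each agent are joined by a path with slack at least $10^4\lambda$ on which no vertex is $\lambda$-rich in $G$. Then Thin-Region Routing routes $\Omega(|A|/(q\Lambda))$ agents.
\end{lem}

\begin{proof}
Let $H$ be the subgraph induced by all vertices within distance $\lambda$ of a vertex that is not $\lambda$-rich. A ball of $G$ with radius $19\lambda$ and center in $H$ has at most $48\lambda$ vertices. In particular, $H$ has no tripod.

Consider any rooted tree in $H$. All its vertices are within distance $16\lambda$ of a longest path, since there would be a tripod otherwise. Split that path at its highest vertex into two \emph{spines}. The vertices on $W$ consecutive levels are within distance $16\lambda$ of two subpaths with at most $W+32\lambda$ vertices each. They are thus covered by $O(W/\lambda+1)$ balls of radius $19\lambda$, and so
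\begin{equation}\label{eq:thin}
\text{$W$ consecutive levels of any rooted tree in $H$ have $O(W+\lambda)$ vertices.}
\end{equation}

Let $P_i$ be a shortest path from $s_i$ to $g_i$ in $H$. Keep only the agents for which the slack of $P_i$ has the most frequent scale $w$. This loses a factor of $O(\Lambda)$, and we have $\theta\ge50\lambda$.

\emph{Hubs.} Fix a breadth-first tree in each component of $H$. Let $P_i$ visit $W_i$ levels, which are consecutive. By Property~\eqref{eq:thin}, $T\le|P_i|+2w=O(W_i+\theta)$. Hence $\Delta=\min_iW_i+\theta=\Omega(T)$. The \emph{hubs} are the ends of the spines and the spine vertices whose depths are multiples of $\Delta$. Each $P_i$ has a vertex whose depth is within $\theta$ of a multiple of $\Delta$. By moving from this vertex to a spine and then along it, we reach a hub within $\theta+32\lambda\le2\theta$ steps. Assign $a_i$ to that hub.

Each hub has $O(1)$ other hubs within $H$-distance $10T$. By greedy coloring, we can thus keep a constant fraction of the agents so that their hubs have pairwise $H$-distances greater than $10T$.

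\emph{One hub.} Let $A_x$ be the agents of hub $x$, and let $F$ be a breadth-first tree of its component of $H$ with root $x$. Then $d_F(s_i,x)+d_F(x,g_i)\le|P_i|+4\theta$. Let $\kappa=\min\{|A_x|,w\}\le n$ and $r=\lfloor\sqrt\kappa/200\rfloor$. If $r=0$, then we use the trivial sorter at $u=x$. Otherwise, $100r^2\le\theta$ and $|F|\ge|A_x|\ge12r$, and we find a sorter as follows.

Starting at $x$, move to a child as long as there is one whose subtree misses at most $2r$ vertices of $F$. This ends within $2r$ steps at a vertex $x'$. For each component of $F-x'$, the other components have at least $2r$ vertices in total. The components can therefore be divided into two groups with at least $2r$ vertices each: Use one component of at least that size as a group, or else collect components until the size is reached. If $x'$ is a junction, set $u=x'$.

Otherwise, $F-x'$ has exactly two components, each with at least $2r$ vertices. Let $Q$ be the maximal path of $F$ through $x'$ without junctions. Then $F-Q$ has at most two components, and each is attached to $Q$ through a junction. Every agent has a terminal outside $Q$ because it is not local. One component $C$ thus contains a terminal of at least half of the agents. Keep only these agents, and let $u$ be the junction that attaches $C$. We have $|C|\ge|A_x|/4>2r$ and $|F-C|\ge2r$.

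In both cases, Lemma~\ref{lem:sorter}(b) gives an $(r,\theta)$-sorter at $u$ that lies in $H$, except possibly for one leaf. Let $J$ be the component of $H$ together with this leaf and its edge to $u$. For each kept agent, $u$ is on the tree path from $x'$ to one of its terminals. Hence
\[
\alpha_i+\beta_i\le|P_i|+4\theta+4r\le T-6\theta ,
\]
which also holds for $r=0$. Moreover, $d_F(s_i,g_i)\ge|P_i|\ge T-2w$. Property~\eqref{eq:thin} for $F$ re-rooted at $u$ gives $b=O(\kappa)$. Lemma~\ref{lem:hub} thus routes a fraction $\Omega(1/\sqrt\kappa)=\Omega(1/q)$ of $A_x$.

\emph{Different hubs.} The agents of hub $x$ start within $H$-distance $2T$ of $x$. They stay within $H$-distance $3T$ of it, except when they visit the one leaf outside $H$. Different hubs can thus interfere only by sharing such a leaf.

Suppose that $c\ge2$ hubs share a leaf. Then $n>\lambda$, since otherwise $H=G$ would contain only one kept hub. Each component of $H$ contains a ball of $G$ with radius $\lambda$ and hence has more than $\lambda$ vertices. The balls of $H$ with radius $\lambda$ around the $c$ vertices $u$ are therefore disjoint sets of more than $\lambda$ vertices each. All of them lie within $G$-distance $\lambda+2$ of any one of these vertices $u$, so $c\le48$. Keeping the best hub for each shared leaf loses only a constant factor.
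\end{proof}

\subsection{Convoy Routing}

Fix a breadth-first tree $F_v$ of $G$ for every root $v$. Given $v$, let $\sigma_i=T-d_{F_v}(s_i,g_i)$. The \emph{top} of $a_i$ is the lowest common ancestor of its terminals, and $\delta_i$ is its depth. A \emph{convoy} at $v$ is a proper set of non-local agents with two properties:
\begin{enumerate}
\item The agents have distinct integer \emph{slots} $\tau_i$ with $d(s_i,v)\le\tau_i\le T-d(v,g_i)$.
\item Each agent is \emph{shallow}, meaning $4\delta_i\le\sigma_i$, or has both terminals at distance at least $\sigma_i$ from its top.
\end{enumerate}
Since $d(s_i,v)+d(v,g_i)=T-\sigma_i+2\delta_i$, the first property implies $\sigma_i\ge2\delta_i$. A proper set is \emph{coverable} iff each of its subsets $A'$ contains a convoy with at least $|A'|/(3q)$ agents.

Convoy Routing works in $q$ rounds. In each round, it considers the agents that share neither a start nor a goal with an agent chosen earlier. For every $v$, it builds a convoy by adding agents with free slots as long as possible, and it chooses the largest of these convoys. After the last round, it keeps the agents whose slacks $\sigma_i$ have the most frequent scale $w$. It divides them into the three cases below and serves the largest case.

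\subsubsection*{Theoretical Analysis}

\begin{lem}\label{lem:convoy}
If the instance contains a coverable set $A^*$, which need not be known, then Convoy Routing routes $\Omega(|A^*|/(q\Lambda^2))$ agents.
\end{lem}

\begin{proof}
An agent in a convoy blocks at most three agents of another convoy at the same vertex, by its start, goal, and slot. Each round thus finds a convoy of at least a third of the largest available size. If at most $|A^*|/4$ agents are chosen in total, then half of $A^*$ is available in every round, and every round adds at least $|A^*|/(18q)$ agents. Hence at least $|A^*|/18$ agents are chosen, and $\Omega(|A^*|/\Lambda)$ of them have scale $w$. They form a proper set. It suffices to route a fraction $\Omega(1/(q\Lambda))$ of the agents in each case.

The slots of a convoy at $v$ are distinct and satisfy $0\le\tau_i-d(s_i,v)\le2w$. Therefore,
\begin{equation}\label{eq:slots}
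\text{an interval of length $O(w)$ contains $d(s_i,v)$ for $O(w)$ agents of the convoy.}
\end{equation}
Let $\lambda=\lfloor\theta/(800\Lambda)\rfloor$ and $r=\max\{1,\lambda\}=\Omega(w/\Lambda)$. If $\lambda=0$, we use trivial sorters. Otherwise, every $\lambda$-rich vertex lies in an $(r,\theta)$-sorter by Lemma~\ref{lem:sorter}(a). In the first two cases, we keep only the convoy with the most agents of that case, which loses a factor of at most $q$. Let $v$ be its vertex.

\emph{Case 1: Agents that are not shallow.} They satisfy $\theta\le\delta_i<w$. Choose an integer $h\ge0$ such that a constant fraction of them have $h+\theta\le\delta_i\le h+2\theta$, and keep those. Each has both terminals in one subtree of $F_v$ whose root has depth $h$. These subtrees are disjoint, so we can serve each one separately, using it as both $F$ and $J$.

Let $u$ be the top of one agent in the subtree. If $\lambda\ge1$, then the paths from $u$ to the root of the subtree and to the terminals of this agent contain a tripod, so $u$ is $\lambda$-rich in $J$. All tops are within distance $4\theta$ of $u$ in $F$. Hence $\alpha_i+\beta_i\le T-\sigma_i+8\theta$, and Condition~\eqref{eq:hub} holds. Also, $\alpha_i$ is within $2\theta$ of $d(s_i,v)-h$, so $b=O(w)$ by Property~\eqref{eq:slots}. Lemma~\ref{lem:hub} routes a fraction $\Omega(1/\Lambda)$.

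\emph{Case 2: Shallow agents for which $\lambda=0$ or whose span has a vertex that is $\lambda$-rich in $G$.} Here, the \emph{span} of an agent is the union of the tree paths from the vertex of its convoy to its terminals. We use $J=G$ and $F=F_v$. Shallow agents satisfy
\[
d(s_i,v)+d(v,g_i)\le T-\sigma_i/2\le T-8\theta .
\]
If $\lambda=0$, then Lemma~\ref{lem:hub} applies with $u=v$ and $b=O(w)$.

Otherwise, let $x_1$ be a rich vertex of minimum depth on any span. Set aside the agents whose spans come within $F$-distance $16\lambda$ of $x_1$. If agents remain, repeat this once with a vertex $x_2$. We claim that no agent is left. Otherwise, its span has a rich vertex $x_3$, and the depths of $x_1,x_2,x_3$ are non-decreasing. For $j<j'$, the lowest common ancestor of $x_j$ and $x_{j'}$ lies on a span that was not set aside for $x_j$. It is thus farther than $16\lambda$ from $x_j$ and hence also from $x_{j'}$. The deepest of these three ancestors is then the center of a tripod and therefore rich. It lies on a span that was not set aside for $x_1$ and has smaller depth than $x_2$, which contradicts the choice of $x_2$.

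So one rich vertex $u\in\{x_1,x_2\}$ is within $F$-distance $16\lambda\le\theta$ of at least half of the spans. These agents satisfy Condition~\eqref{eq:hub}. If $u$ is that close to the path from $v$ to $s_i$, then $\alpha_i=d(s_i,v)-d(u,v)+O(w)$. Otherwise, $\beta_i=d(v,g_i)-d(u,v)+O(w)$. Since $\alpha_i+\beta_i$ and $d(s_i,v)+d(v,g_i)$ are both within $2w$ of $T$, we then have $\alpha_i=d(s_i,v)+d(u,v)+O(w)$. Thus $b=O(w)$ by Property~\eqref{eq:slots}, and Lemma~\ref{lem:hub} routes a fraction $\Omega(1/\Lambda)$.

\emph{Case 3: All other agents, from all convoys.} Here $\lambda\ge1$. Their tree paths contain no $\lambda$-rich vertex and have slack at least $w-1\ge10^4\lambda$. Lemma~\ref{lem:thin} applies.
\end{proof}

\subsection{Corridor Routing}

Suppose that $G$ has a junction. Every corridor is then a path that is attached to a junction at one or both ends. Given such an end, we give its junction $u$ position $0$ and the vertices of the corridor positions $1,\dots,\ell-1$. If the other end is attached to a junction $u'$, possibly equal to $u$, it has position $\ell$. We write $p_i$ and $p'_i$ for the start and goal positions of a local agent. The \emph{room} of the chosen end is the size of the component of $u$ after deleting the edge between positions $0$ and $1$.

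A proper set of agents local to a corridor is \emph{monotone} iff its starts and goals have the same order and $|p_i-p'_i|\le T$ for all its agents. Such agents can walk straight to their goals. The position of $a_i$ at time $t$ is then the median of $p_i-t$, $p'_i$, and $p_i+t$, so their order is strictly preserved. A largest monotone set is a longest increasing chain of pairs and can be found by dynamic programming.

A proper set of agents local to a corridor is a \emph{shuttle} iff, for some attached end, $\max p_i+\max p'_i\le T$ and its size is at most the room. A shuttle can travel to that end, be reordered there, and return. Corridor Routing returns the better of two solutions. The first one routes a largest monotone set in every corridor. The second one routes parts of shuttles, which take turns at the junctions.

\subsubsection*{Theoretical Analysis}

\begin{lem}\label{lem:shuttle}
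If there are shuttles in different corridors with $K$ agents in total, then Corridor Routing routes $\Omega(K/(q\Lambda))$ agents.
\end{lem}

\begin{proof}
For each corridor, attached end, and threshold $h$, take a maximal proper set of local agents with $p_i\le h$ and $p'_i\le T-h$, and truncate it to the room. This finds a shuttle of at least half the maximum size in each corridor. Losing a factor of $O(\Lambda)$, keep only the shuttles with sizes in $[k,2k)$ for one power of two $k$. If there are $c$ of them, then $ck\le n$. Let $r=\lfloor k/(32q)\rfloor$. If $r=0$, route one agent of each shuttle inside its corridor. Otherwise, we route $r$ agents of each shuttle.

Let $h$ and $h'$ be the largest start and goal positions of a shuttle. Discard the agents with the $k/8$ lowest and the $k/8$ highest starts, do the same for the goals, and keep $r$ of the remaining agents. Note that $3r\le k/8$. In the first $h-k/8$ steps, move them in order to positions $2r+1,\dots,3r$. In the last $h'-k/8$ steps, move them in order from these positions to their goals. They stay farther than $2r$ from all junctions during both motions. Since $h+h'\le T$, a free interval of at least $k/4$ steps remains in which they have to be permuted.

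Let $X'$ consist of positions $1,\dots,2r$. The component of $u$ in $G-X'$ has more than $2r$ vertices. If the edge between positions $0$ and $1$ is a bridge, this follows from the room. Otherwise, $G-X'$ is connected and contains at least $k-2r$ vertices of the corridor. Lemma~\ref{lem:sorter}(b) thus gives a sorter that contains $X'$ and lies within distance $2r$ of $u$. Moving into it, permuting, and moving back takes at most $104r^2$ steps.

Divide time into periods of $104r^2$ steps. Since $k/r^2\ge1024q^2/k\ge1024c$, every free interval contains at least $c$ whole periods. We can thus greedily give each shuttle its own period. During this period, all agents of other shuttles are in their own corridors and farther than $2r$ from all junctions. No collisions occur.
\end{proof}

\subsection{The Combined Algorithm}

The combined algorithm treats each connected component as a separate instance. It always runs the greedy algorithm. If $G$ is a path, it also routes a largest monotone set along it. If $G$ is a cycle, it does so for each path obtained by deleting one edge. If $G$ has a junction and $T\ge25q$, it runs Corridor Routing on $G$ and Convoy Routing on each of three graphs $G$, $G_1$, and $G_2$. It returns the best solution found.

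The graphs $G_1$ and $G_2$ account for local agents that leave their corridor at one end and return at the other one. Fix a numbering of each corridor that is attached at both ends, and let $D=d(u,u')$ and $\mu=\lfloor\ell/2\rfloor$. Call the corridor \emph{bypassed} iff $\ell>2T/3$, $D<\ell$, and $D\le T$, and in this case fix a shortest path from $u$ to $u'$ as its \emph{bypass}. A bypass traverses at most one bypassed corridor because $D\le T$, and that corridor is strictly shorter than its own because $D<\ell$. In order of increasing length, we can thus color the bypassed corridors with colors $1$ and $2$ so that no bypass traverses a corridor of its own corridor's color.

The graph $G_c$ results from deleting the edge between positions $\mu$ and $\mu+1$ in all corridors of color $c$. Their bypasses survive, so $G_c$ is connected. Convoy Routing on $G_c$ uses the distances and corridors of $G_c$.

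\subsubsection*{Theoretical Analysis}

We first show that these procedures account for all agents of any solution.

\begin{lem}\label{lem:nonlocal}
If $T\ge25q$, then the non-local successful agents of any solution form a coverable set.
\end{lem}

\begin{proof}
Let $A'$ be a nonempty subset of them. Call an agent \emph{tight} iff $d(s_i,g_i)>T-6q$.

Suppose that at least a third of $A'$ is tight. A tight agent has $d(s_i,g_i)>19q$. It thus visits vertices at each of the distances $9q,\dots,10q-1$ from its start, and these $q$ vertices are at distance at least $9q$ from its goal. Since $n\le q^2$, some vertex $v$ plays this role for at least $|A'|/(3q)$ agents. Their visiting times are distinct slots. They satisfy $\sigma_i<6q$ and $\delta_i<3q$, so their terminals are farther than $\sigma_i$ from their tops. They thus form a convoy.

Otherwise, take a maximal set of vertices with pairwise distances greater than $q$. The balls of radius $\lfloor q/2\rfloor$ around them are disjoint and have at least $q/2$ vertices each, so the set has at most $2q$ vertices. One of them, $v$, is within distance $q$ of the starts of at least $|A'|/(3q)$ agents that are not tight. Take $\lceil|A'|/(3q)\rceil\le q$ of them. They satisfy $d(v,g_i)\le T-5q$, $\delta_i\le q$, and $\sigma_i\ge4q$. They are thus shallow and can use distinct slots from $q+1,\dots,2q$.
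\end{proof}

\begin{lem}\label{lem:local}
Let $G$ have a junction and let $T\ge25q$. The local successful agents of any solution can be partitioned into one monotone set per corridor, at most eight shuttles per corridor, a coverable set in $G_1$, and a coverable set in $G_2$.
\end{lem}

\begin{proof}
Consider one corridor. Agents cannot pass each other in it, so its local agents that never leave it form a monotone set. Divide the other ones into at most four classes by the end of their first exit and the end of their last entry.

Both of these ends have enough room for the class. By time reversal, it suffices to consider the exit end. If its edge is not a bridge, then the room is $n$. Otherwise, consider the agent of the class that starts farthest from this end. No other agent of the class can pass it before its first exit. At that time, the whole class is in the component that defines the room.

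\emph{Equal ends.} Number the corridor from this end. Let $e_i$ and $f_i$ be the first and last times at which $a_i$ is outside the corridor. Suppose that $f_j<e_i$ for two agents of the class. During $[f_j,e_i]$, both move along positions $0,\dots,\ell-1$. Agent $a_j$ is at position $0$ at the beginning and $a_i$ at the end, which forces a collision. Hence $e_i\le f_j$ and $p_i+p'_j\le e_i+T-f_j\le T$ for all $i$ and $j$. The class is a shuttle.

\emph{Different ends.} Use the fixed numbering. We treat the class that exits at position $0$ and enters from position $\ell$. The other class is handled by time reversal, which exchanges $p_i$ and $p'_i$. The time $e_i$ of the first exit satisfies
\begin{equation}\label{eq:around}
p_i\le e_i\le T-D-(\ell-p'_i).
\end{equation}
The agents with $p'_i\le\mu$ have $p_i\le T-\mu$ and form a shuttle. Among the others, those with $p_i>\mu$ have $\ell-p_i\le\mu$ and $\ell-p'_i\le T-\mu$ and form a shuttle at the other end. The remaining agents have $p_i\le\mu<p'_i$. They form a third shuttle if $\ell\le2T/3$, and also if $D=\ell$ since then $p_i\le T-\ell$. This gives at most $2+2\cdot3=8$ shuttles for the four classes.

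If agents still remain, then the corridor is bypassed. Let $c$ be its color. In $G_c$, each of these agents has exactly one terminal in the dead end formed by positions $1,\dots,\mu$. It is thus not local in $G_c$, and its top in a breadth-first tree with root $u$ is $u$, so it is shallow. Since the bypass survives, Inequality~\eqref{eq:around} shows that $e_i$ is a valid slot at $u$ in $G_c$. For the time-reversed class, the last time outside the corridor is a valid slot. These slots are distinct because they are times at which different agents occupy $u$.

The remaining agents of one corridor, and all subsets of them, are thus convoys in $G_c$. A bypassed corridor has at least $q$ vertices, so there are at most $q$ of them. The remaining agents of all corridors of color $c$ therefore form a coverable set in $G_c$.
\end{proof}

\begin{thm}\label{thm:alg}
MAPF-DL on arbitrary undirected graphs has a deterministic algorithm with ratio $O(\min\{\sqrt n\log^2n,\,T,\,M\})$ that runs in time polynomial in $n$, $M$, and $T$.
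\end{thm}

\begin{proof}
It suffices to consider one connected component. Lemma~\ref{lem:greedy} gives the bounds in terms of $T$ and $M$, and it gives ratio $O(\sqrt n)$ if $T<25q$.

On a path, the successful agents of every solution form a monotone set, so the algorithm is optimal. On a cycle, the successful agents of an optimal solution keep their cyclic order. Fix a shortest path for each of them. Each uses at most half of the edges, so some edge is avoided by at least half of these paths. After deleting this edge, the order of the goals is a cyclic shift of the order of the starts. Half of the agents that avoid the edge thus form a monotone set, and the ratio is at most four.

In the remaining case, $G$ has a junction and $T\ge25q$. Lemmas~\ref{lem:nonlocal} and~\ref{lem:local} partition the successful agents of an optimal solution into twelve parts: three coverable sets, one union of monotone sets, and eight unions of shuttles in different corridors. One part contains at least a twelfth of the agents. Corridor Routing routes at least as many agents as there are in the monotone sets. Lemmas~\ref{lem:convoy} and~\ref{lem:shuttle} match each other part within a factor of $O(q\Lambda^2)=O(\sqrt n\log^2n)$.

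All steps consist of graph searches, greedy choices, dynamic programming, and conditional expectations, and they range over polynomially many vertices, slots, and thresholds.
\end{proof}

\section{Conclusions and Future Work}

We strengthened the NP-hardness of MAPF-DL to hardness within $n^{1/2-\varepsilon}$, $T^{1-\varepsilon}$, and $M^{1-\varepsilon}$ and gave one polynomial-time algorithm that matches all three exponents. The results are theoretical, and we made no attempt to optimize the constants. Several questions remain: (1) whether the factor $\log^2n$ can be removed; (2) whether planar graphs or 2-D grids allow a smaller exponent, since our reduction needs crossings; and (3) what the exponents are when agents have individual deadlines or when unsuccessful agents remain on the graph.

\end{document}
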